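# Classical and Quantum Memory Cost of Regular Hidden Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states the best continuous-time hidden Markov model needs in order to generate a given process with relative entropy $\varepsilon$ per event. The result covers every finite unifilar hidden semi-Markov process whose hazard rates are bounded, bounded away from zero, and Hölder of order $s>1/2$. It is exact up to powers of $\log(1/\varepsilon)$ and a constant factor in $\varepsilon$. One expands the dwell-time densities in local Fourier series and pays $|k|$ states for each retained mode of index $k$. The lower bound rests on a frequency budget obeyed by all finite Markov chains. Within the same tolerances, every such process has a quantum generator whose dimension is at most the cube root of the optimal number of classical states. After an explicit random $s$-smooth perturbation, the two costs are almost surely $\varepsilon^{-1/s}$ and $\varepsilon^{-1/(4s)}$, a quartic separation.

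## I. Introduction

Erlang's method of stages represents a nonexponential waiting time as a passage through hidden memoryless states. Its descendants, the phase-type distributions, approximate every waiting time [1]. In 1989 Crutchfield and Young asked how much memory a general process demands, and answered with the entropy of its causal states [2]. Marzen and Crutchfield carried this answer into continuous time [3]. They found that the causal state of a typical unifilar hidden semi-Markov process consists of a hidden state, a symbol, and the time since the last event. Their statistical complexity therefore contains a differential entropy. It changes with the unit of time, and it does not say how large a device must be to reproduce the process.

That question arises whenever a kinetic scheme is fitted to an ion channel, a molecular motor, or a spike train. Two classical inequalities bear on it. A waiting time with relative standard deviation $1/k$ needs at least $k^2$ Markov states [4]. An eigenmode that stays coherent for $k$ periods needs on the order of $k$ states [5]. Each inequality prices a single feature, and neither says how far different features can share states. Reference [6] surveys related problems, and explicit approximations such as those of Ref. [7] give upper bounds.

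The same gap affects quantum simulation. Quantum models of semi-Markov processes can store less entropy than exact classical predictors [8]. Elliott found numerically that they can also be accurate in small dimension, but did not claim that the classical models used for comparison were optimal [9]. Proved separations include the essentially quadratic one for clock precision [10, 11] and those for specially designed renewal processes [12]. We know of no earlier result that determines the optimal classical size process by process, or that guarantees a polynomial quantum saving for every process in a smoothness class.

Here we obtain both for *regular* processes, whose hazard rates are bounded, bounded away from zero, and Hölder of order $s>1/2$. Let $N(\varepsilon)$ and $d(\varepsilon)$ be the least sizes of time-homogeneous classical and quantum generators with relative entropy $\varepsilon$ per event. The following hold up to logarithmic factors and a constant factor in $\varepsilon$.

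- For every regular process, $N(\varepsilon)$ equals an explicit Fourier functional of the dwell-time densities (Theorem 2).
- For every regular process, $d(\varepsilon)\le N(\varepsilon)^{1/3}$ (Theorem 3).
- For almost every process in an explicit random $s$-smooth family, $N(\varepsilon)=\varepsilon^{-1/s}$ and $d(\varepsilon)=\varepsilon^{-1/(4s)}$ (Theorem 4).

The main step is Theorem 1. In a smooth time window, the significant Fourier indices of an $N$-state waiting time *sum* to at most $N$, up to logarithms. This holds for arbitrary rates and arbitrary networks of cycles.

We first define the processes and their generators. We then prove the frequency budget, use it to calculate the classical cost, and compare that cost with the quantum one.

## II. Hidden Semi-Markov Processes and Their Finite Generators

A process is a sequence of events $(x_i,\tau_i)$, in which a symbol from a finite alphabet $\mathcal A$ lasts for time $\tau_i$. A *unifilar hidden semi-Markov model* [3] has a finite set $\mathcal G$ of hidden states. In state $g$ it draws a symbol $x$ and, independently, a dwell time with density $\phi_g$. The next state is a function of $(g,x)$. We take the chain of hidden states to be irreducible and start it in its stationary law $\pi$.

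A density is *$s$-regular* if

$$\phi(t)=\lambda(t)\exp\Big(-\int_0^t\lambda\Big),\qquad 0<\lambda_-\le\lambda\le\lambda_+,$$

where the hazard rate $\lambda$ has finite Hölder norm of order $s$ on $[0,\infty)$. A process is $s$-regular if all its $\phi_g$ are. *Regular* means $s$-regular for some $s>1/2$.

A *classical generator* of size $N$ is a time-homogeneous Markov jump process on $N$ states. Some jumps, possibly from a state to itself, are marked with symbols. A jump marked $x$ ends the current event and starts one with symbol $x$. The other jumps are hidden. Unifilarity is not required.

A *quantum generator* of size $d$ is a trace-preserving Lindblad evolution $\mathcal L+\sum_x\mathcal J_x$ on $\mathbb C^d$. The completely positive maps $\mathcal J_x$ are the marked jumps, and the completely positive semigroup $e^{t\mathcal L}$ acts between them. For both kinds of generator, the joint law of the first symbol and the initial memory is arbitrary.

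Let $P_n$ and $\widetilde P_n$ be the laws of the first $n$ events under the process and the generator. The generator's *distortion* is

$$\liminf_{n\to\infty}\frac1n D_{\rm KL}(P_n\Vert\widetilde P_n),$$

its excess logarithmic loss per event. We write $N(\varepsilon)$ and $d(\varepsilon)$ for the least classical and quantum sizes that achieve distortion at most $\varepsilon$.

Given the record up to the start of an event, that event's dwell time has density

$$f(t)=\alpha e^{tQ}(-Q\mathbf 1)\qquad\text{or}\qquad f(t)=-\frac{d}{dt}\operatorname{tr}e^{t\mathcal L}\rho .$$

Here $Q$ has nonnegative off-diagonal entries and nonpositive row sums. We call $f$ a classical or quantum *timer* of size $N$ or $d$. The initial states $\alpha$ and $\rho$ may be subnormalized, and $\int f\le1$. A timer is *proper* if $\int f=1$.

**Proposition 1.** *The following hold both classically and quantumly.*

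*(a) If a generator of size $m$ has distortion at most $\varepsilon$, then each $g$ has a timer $f_g$ of size $m$ with $D_{\rm KL}(\phi_g\Vert f_g)\le2\varepsilon/\pi(g)$.*

*(b) Proper timers of size at most $m$ with $D_{\rm KL}(\phi_g\Vert f_g)\le\varepsilon$ yield a generator of size at most $|\mathcal G||\mathcal A|m$ and distortion at most $\varepsilon$.*

**Proof.** (a) Conditioning the process on its first hidden state raises the average divergence by at most $\log|\mathcal G|$. By unifilarity, the record then determines every later hidden state. The chain rule gives

$$D_{\rm KL}(P_n\Vert\widetilde P_n)+\log|\mathcal G|\ge n\sum_g\pi(g)\inf_f D_{\rm KL}(\phi_g\Vert f),$$

where $f$ ranges over timers of size $m$.

(b) Store $(g,x)$ and run the timer $f_g$. When it expires, update $g$, draw and announce the next symbol, and restart. The states and symbols have the correct law, so each event adds at most $\varepsilon$ to the divergence. ∎

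Below, $c$ and $C$ are positive constants that may change from line to line.

## III. Spectral Architecture

A *window* is a real function $\chi$ supported in $[1/16,1]$ that satisfies

$$\|\chi^{(n)}\|_\infty\le C_0^{\,n+1}(n!)^2\qquad(n\ge0).\tag{1}$$

Repeated integration by parts gives $|\widehat\chi(\xi)|\le Ce^{-c\sqrt{|\xi|}}$.

**Theorem 1 (Frequency budget).** *Let $\chi$ be a window, $f$ a timer, and $0<\delta<1/2$. Put*

$$\mathcal M=\Big\{k\in\mathbb Z:\ \Big|\int\chi(t)f(t)e^{-2\pi ikt}\,dt\Big|\ge\delta\Big\}.$$

*(a) If $f$ is classical of size $N$, then $\sum_{k\in\mathcal M}(1+|k|)\le CN\log^7(N/\delta)$.*

*(b) If $f$ is quantum of size $d$, then $|\mathcal M|\le Cd^2\log^2(d/\delta)$.*

*The constant $C$ depends only on $C_0$.*

In particular, a chain with $N$ eigenvalues displays at most about $\sqrt N$ significant modes in a window.

Part (b) uses the familiar bound $d^2$ on the linear dimension of a quantum model [13]. Step 2 below is a form of Obrechkoff's inequality for polynomials with nonnegative coefficients [14], applied to $\det(M+zM^{\mathsf T})$. We prove it directly. Its case $k=1$ is known for Eulerian Laplacians [15]. Step 4 borrows the volume-contraction idea used to bound the dimension of attractors [16].

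**Proof.** Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|_F$ for the Frobenius norm. Set

$$a=1/64,\qquad w(t)=e^t\chi(t),\qquad\tilde f(t)=e^{-t}f(t).$$

*Step 1: Separated modes are linearly independent.* Fix a function $\vartheta$ supported in $[-a,a]$, with $\vartheta(0)=1$ and bounds of the form (1). For $\beta\ge1$ put

$$\psi(t)=\vartheta(t)\frac{\sin2\beta t}{\pi t},\qquad\eta=e^{-c\sqrt\beta}.$$

The transform $\widehat\psi$ is bounded. It is $1+O(\eta)$ for $|\xi|\le\beta$ and $O(\eta)$ for $|\xi|\ge3\beta$. Both the supremum and the integral of $|\widehat w|$ over $|\xi|\ge\beta$ are $O(\eta)$.

Let $\omega_1,\dots,\omega_K\in2\pi\mathcal M$ be at least $4\beta$ apart. Then

$$\begin{aligned}H_{pq}&:=\iint\psi(t)w(t')e^{-i\omega_pt-i\omega_qt'}\tilde f(t+t')\,dt\,dt'\\&=\mathbf 1_{p=q}\int\chi(t)f(t)e^{-i\omega_qt}\,dt+O(\eta).\end{aligned}\tag{2}$$

Indeed, the convolution of $\psi e^{-i\omega_pt}$ and $we^{-i\omega_qt}$ differs from $\mathbf 1_{p=q}we^{-i\omega_qt}$ by a function whose Fourier transform has $L^1$ norm $O(\eta)$. That function is uniformly $O(\eta)$, and $\int\tilde f\le1$. Hence $\sigma_K(H)\ge\delta/2$ whenever $K\eta\le c\delta$.

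For a quantum timer, the semigroup property factors $H$ through the space of $d\times d$ matrices. So $H$ has rank at most $d^2$. With $\beta=C\log^2(d/\delta)$, this excludes $K=d^2+1$. Taking a maximal separated subset of $2\pi\mathcal M$ proves (b).

From now on $f$ is classical, and $\Lambda=\log(N/\delta)$. We take $\beta=C_1\Lambda^2$ with $C_1$ large. The same rank argument gives $K\le N$. Perturbing $\alpha$ and halving $\delta$, we may assume that all entries of $\alpha$ are positive.

*Step 2: Few directions are far from reversible.* Define

$$\mu=\alpha(I-Q)^{-1},\quad D=\operatorname{diag}\mu,\quad M=D(I-Q),\quad M_0=\tfrac12(M+M^{\mathsf T}).$$

Then $\mu_i>0$ and $\sum_i\mu_i\le1$. The matrix $M$ has nonpositive off-diagonal entries, positive row sums, and column sums $\alpha_i>0$. Thus $M_0$ is positive definite.

The matrix $B=M_0^{-1/2}MM_0^{-1/2}$ is the identity plus a real antisymmetric matrix. It is therefore normal, with eigenvalues $1+ib_j$ for real $b_j$, ordered by decreasing modulus. We claim that

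$$\sigma_k(B)\le3N/k\qquad(1\le k\le N).\tag{3}$$

For $0<y<1$, let $G$ be the inverse of $\frac{1-y}2M+\frac{1+y}2M^{\mathsf T}$. The matrix being inverted has nonpositive off-diagonal entries and positive row sums, so $G$ is the Green function of a killed chain. The strong Markov property gives $0\le G_{ji}\le G_{ii}$. Consequently

$$(MG)_{ii}=\sum_jM_{ij}G_{ji}\ge G_{ii}\sum_jM_{ij}\ge0 .$$

Taking the trace,

$$0\le\sum_j\operatorname{Re}\frac{1+ib_j}{1-iyb_j}=\sum_j\frac{1-yb_j^2}{1+y^2b_j^2}.$$

If $|b_k|>1$, the choice $y=1/|b_k|$ gives $k|b_k|/2\le N$. Since $\sigma_k(B)\le1+|b_k|$, this proves (3).

Now set

$$\Gamma=M_0^{1/2}D^{-1/2},\qquad A=D^{1/2}(I-Q)D^{-1/2}=\Gamma^{\mathsf T}B\Gamma,\qquad U_t=e^{-tA}.$$

For complex $x$ we have $\operatorname{Re}x^*Ax=|\Gamma x|^2$ and $|x^*Ax|\le3N|\Gamma x|^2$. Hence $e^{-zA}$ is a contraction for $|\arg z|\le\arcsin(1/(3N))$. Cauchy's estimate gives $\|AU_t\|\le3N/t$.

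With $e=(\sqrt{\mu_i})_i$, direct substitution gives $\tilde f(t)=e^{\mathsf T}AU_t(A-I)e$. Put $v^{\mathsf T}=e^{\mathsf T}AU_a$ and $u=U_a(A-I)e$. Then

$$\tilde f(t)=v^{\mathsf T}U_{t-2a}u\quad(t\ge2a),\qquad|u|,|v|\le CN.\tag{4}$$

*Step 3: Motion in many directions forces contraction.* Let $h>0$ and $P=U_h$. For every complex matrix $W$ with $N$ rows and every $0\le k<N$,

$$\sum_{j>k}\sigma_j\big((I-P)PW\big)^2\le\frac{3N}{k+1}\,E,\qquad E:=\|W\|_F^2-\|P^2W\|_F^2.\tag{5}$$

To prove this, put $\gamma(t)=\|\Gamma U_tW\|_F$, so that $E=2\int_0^{2h}\gamma^2$. For $0\le t\le h$, the matrix $\Delta_t=(U_t-U_{t+h})W$ satisfies

$$\Delta_t^*\Delta_t=(\Gamma\Delta_t)^*B\int_t^{t+h}\Gamma U_{t'}W\,dt'.$$

By (3), $B$ is a matrix of rank at most $k$ plus one of norm at most $3N/(k+1)$. Bounding the trace norm of the second contribution gives

$$\sum_{j>k}\sigma_j(\Delta_t)^2\le\frac{3N}{k+1}\big(\gamma(t)+\gamma(t+h)\big)\sqrt{hE/2}.$$

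The singular values of $(I-P)PW=U_{h-t}\Delta_t$ are at most those of $\Delta_t$. The average of $\gamma(t)+\gamma(t+h)$ over $[0,h]$ is at most $\sqrt{E/h}$. Averaging proves (5).

*Step 4: Counting the modes in an octave.* Suppose that the $K\ge1$ separated frequencies of Step 1 lie in $[\Omega,2\Omega]$, where $\Omega\ge4\beta$. We show that

$$K\le C\Lambda^4N/\Omega.\tag{6}$$

We use von Neumann's inequality for contraction semigroups [17]. It states that $\|\int U_t\,d\nu(t)\|\le\sup|\widehat\nu|$ for every finite complex measure $\nu$ on $[0,\infty)$.

Define $N\times K$ matrices $V$ and $X$ by their columns:

$$v_p^{\mathsf T}=v^{\mathsf T}\!\int\psi(t)e^{-i\omega_pt}U_{t+a}\,dt,\qquad x_q=\int w(t)e^{-i\omega_qt}U_{t-4a}u\,dt .$$

By (2) and (4), $H=V^{\mathsf T}U_aX$. Also $\|V\|,\|X\|\le CN^{3/2}$. Hence

$$\sigma_K(U_tX)\ge c\delta N^{-3/2}=:\sigma_*\qquad(0\le t\le a).\tag{7}$$

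Take $h=2\pi/(3\Omega)$, $P=U_h$, and $Z=(2I+P)/3$. Then $Z$ is a contraction and $\|Z^{-1}\|\le3$. If $|\xi+\omega_q|\le\beta$, then $|\xi|h\in[\pi/2,3\pi/2]$, and so $|2+e^{-i\xi h}|/3\le3/4$. Von Neumann's inequality yields

$$\|Z^mX\|\le CN^{3/2}\big((3/4)^m+\eta\big).$$

Choose $\bar m=\lceil C\Lambda\rceil$, and then choose $C_1$ large enough that

$$\|Z^{\bar m}X\|<0.9^{\bar m}\sigma_*.\tag{8}$$

Put $X_{n,m}=P^nZ^mX$, and fix $n\ge0$ with $(n+2)h\le a$. Let $k_m$ count the singular values exceeding $0.3$ of the restriction of $I-P$ to the range of $X_{n+1,m}$.

We must have $\sum_{m<\bar m}k_m\ge K$. Otherwise, intersecting subspaces of codimensions $k_m$ gives a unit vector $z\in\mathbb C^K$ with

$$|(I-P)X_{n+1,m}z|\le0.3\,|X_{n+1,m}z|\qquad(0\le m<\bar m).$$

Since $Z=I-(I-P)/3$, it follows from (7) that $|X_{n+1,\bar m}z|\ge0.9^{\bar m}\sigma_*$. This contradicts (8).

So some $m<\bar m$ has $k_m\ge K/\bar m$. As $P$ is invertible, the range of $X_{n,m}$ contains a $k_m$-dimensional subspace on which $|(I-P)Px|\ge0.3|Px|$. Let the columns of $W$ be an orthonormal basis of this subspace. Applying (5) with $k=\lfloor k_m/2\rfloor$ gives

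$$0.09\,(k_m/2-E)\le6NE/k_m .$$

Since $k_m\le N$, we obtain $E\ge K^2/(140\bar m^2N)$.

Consider the total logarithmic volume

$$\Psi_n=\sum_{m<\bar m}\log\det(X_{n,m}^*X_{n,m}).$$

Every summand is nonincreasing in $n$. Extend $W$ to an orthonormal basis of the range of $X_{n,m}$, and use $\log\det Y\le\operatorname{tr}(Y-I)$ for positive definite $Y$. This shows that $\Psi_n-\Psi_{n+2}\ge E$.

There are at least $c\Omega$ such double steps before time $a$. Throughout them, all singular values of all the $X_{n,m}$ lie between $3^{-\bar m}\sigma_*$ and $CN^{3/2}$. Therefore

$$c\Omega\,\frac{K^2}{\bar m^2N}\le C\bar mK\Lambda,$$

which is (6).

Finally, (6) shows that an octave contains at most $C\beta\Lambda^4N/\Omega$ points of $2\pi\mathcal M$. It thus contributes at most $C\Lambda^6N$ to the sum in (a). Only $O(\Lambda)$ octaves are nonempty, again by (6). Frequencies below $4\beta$ contribute $O(\Lambda^4)$, and $\mathcal M=-\mathcal M$. This proves (a). ∎

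## IV. Classical Architecture

The frequency budget suggests charging $1+|k|$ states for a mode of index $k$. To make this precise, cover the time axis with windows that are dyadic near zero and of fixed length afterwards. Set

$$t_j=\begin{cases}2^j,&j\le0,\\ j+1,&j\ge0,\end{cases}\qquad I_j=[t_{j-2},t_{j+2}],\qquad\ell_j=|I_j|.$$

Let $\theta_j$ be the step that rises from $0$ to $1$ on $[t_{j-1},t_j]$, obtained by rescaling the primitive of $e^{-1/(t(1-t))}$. The functions $\chi_j=\theta_j-\theta_{j+1}$ sum to one on $(0,\infty)$. When $I_j$ is rescaled to $[0,1]$, each $\chi_j$ becomes a window, with a common constant in (1).

Fix a regular density $\phi$. The *coefficient* and *energy* of a function $u$ in the *mode* $(j,k)\in\mathbb Z^2$ are

$$c_{jk}(u)=\frac1{\ell_j}\int\chi_j(t)u(t)e^{-2\pi ikt/\ell_j}\,dt,\qquad e_{jk}(u)=\frac{\ell_j|c_{jk}(u)|^2}{\phi(t_j)}.$$

A set $S$ of modes *captures $\phi$ to within $\varepsilon$* if $\sum_{(j,k)\notin S}e_{jk}(\phi)\le\varepsilon$. Its cost is

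$$\operatorname{cost}S=\sum_{(j,k)\in S}(1+|k|).$$

Let $\mathcal K_\phi(\varepsilon)$ be the least cost of such a set. The *spectral complexity* of a process is $\mathcal K(\varepsilon)=\sum_g\mathcal K_{\phi_g}(\varepsilon)$.

From now on $\varepsilon$ is sufficiently small, $L=\log(1/\varepsilon)$, and constants may depend on the process.

Put $p_j=\ell_j\phi(t_j)$, so that $p_j\le Ce^{-c|j|}$. Jackson's theorem states that a periodic $C^s$ function is uniformly within $Cn^{-s}$ times its norm of a trigonometric polynomial of degree below $n$. With Parseval's identity, it gives

$$\sum_{k:\,1+|k|>n}e_{jk}(\phi)\le Cp_j\min(1,n^{-2s})\qquad(n>0).\tag{9}$$

Fix $J=\lceil CL\rceil$ so large that $\sum_{|j|\ge J}p_j\le\varepsilon$ and $e^{-\lambda_-J/4}\le\varepsilon$.

We first show that an accurate timer identifies a good set of modes.

**Proposition 2.** *Let $\phi$ be regular and let $f$ be a timer with $D_{\rm KL}(\phi\Vert f)\le\varepsilon$. Then some set $S$ captures $\phi$ to within $C\varepsilon$ and satisfies*

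- *$\operatorname{cost}S\le L^CN$, if $f$ is classical of size $N$;*
- *$|S|\le L^Cd^2$, if $f$ is quantum of size $d$.*

**Proof.** By (9), the box $\{|j|\le J,\ |k|\le1/\varepsilon\}$ captures $\phi$ to within $C\varepsilon$. If the timer's size exceeds $\varepsilon^{-3}$, take $S$ to be this box.

Otherwise, let $S$ consist of the modes in the box with $\ell_j|c_{jk}(f)|\ge\varepsilon^{C_2}$, for a large constant $C_2$. The function $t\mapsto\ell_jf(t_{j-2}+\ell_jt)$ is a timer of the same size as $f$. Theorem 1, applied for each $j$, gives the stated bounds on $S$.

Since $p_j\ge\varepsilon^C$ in the box, we can choose $C_2$ so that the remaining modes of the box carry total $f$-energy at most $\varepsilon$. It remains to transfer this estimate from $f$ to $\phi$.

Put $\zeta=\sqrt f-\sqrt\phi$ and $H_j=\int_{I_j}\zeta^2$. The Hellinger inequality $\int\zeta^2\le D_{\rm KL}(\phi\Vert f)$ also holds for subprobability $f$. The $I_j$ have bounded overlap, so $\sum_jH_j\le C\varepsilon$. If $H_j=0$, the coefficients of $f$ and $\phi$ in window $j$ agree. Otherwise let $n_j=p_j/H_j$.

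By (9) and $2s>1$, the modes with $1+|k|>n_j$ carry $\phi$-energy at most $Cp_j/n_j=CH_j$. There are at most $2n_j$ other modes in window $j$. For these, write

$$\phi=f-2\sqrt\phi\,\zeta-\zeta^2 .$$

By Parseval, $2\sqrt\phi\,\zeta$ has total energy at most $CH_j$ in the window. Also $e_{jk}(\zeta^2)\le H_j^2/p_j$, so $\zeta^2$ contributes at most $2H_j$ on these modes. Summing over $j$ completes the proof. ∎

Conversely, any set of modes can be built at its cost, up to logarithms.

**Proposition 3.** *If $S$ captures a regular $\phi$ to within $\varepsilon$, there is a proper classical timer $f$ of size at most $L^C\operatorname{cost}S$ with $D_{\rm KL}(\phi\Vert f)\le C\varepsilon$.*

**Proof.** Lowering $s$ if necessary, assume $s<1$. Call an error *negligible* if it is $O(\varepsilon^n)$ for every $n$. Write $\Pi_m(x)=e^{-x}x^m/m!$.

*Step 1: A coarse baseline.* Let $R=L^{C_3}$ with $C_3\ge3$, and let $RY_t$ be a Poisson process of rate $R$. Form the Szász approximation [18] and its residual:

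$$b(t)=\mathbb E\,\phi(Y_t)=\sum_m\Pi_m(Rt)\phi(m/R),\qquad r=\phi-b.$$

Regularity implies

$$|\phi(y)-\phi(t)|\le C\phi(t)|y-t|^se^{\lambda_+|y-t|}.$$

For $t\le t_{J+2}=O(L)$, the variable $Y_t-t$ has variance $O(L/R)$ and bounded exponential moments. Hence $|r(t)|\le C(L/R)^{s/2}\phi(t)$.

Apply the same regularity inequality to $Y_t$ and $Y_{t'}$. Their difference is independent of $Y_t$ and has mean $t'-t$, so Hölder's inequality gives

$$|b(t')-b(t)|\le C\phi(t)(t'-t)^s\qquad(0\le t'-t\le4).$$

Fix $s'\in(1/2,s)$. By interpolation, for $|j|\le J$ the rescaled function $\chi_jr$ has $C^{s'}$ norm at most $C(L/R)^{(s-s')/2}\phi(t_j)$. By Jackson's theorem and $s'>1/2$, we can therefore choose $C_3$ so that

$$|c_{j0}(r)|+\sum_{i\ge1}2^i\Big(\sum_{4^{i-1}\le|k|<4^i}|c_{jk}(r)|^2\Big)^{1/2}\le L^{-2}\phi(t_j).\tag{10}$$

In particular, $\sum_k|c_{jk}(r)|\le2L^{-2}\phi(t_j)$.

Differentiating the series for $b$ gives $\|b^{(n)}\|_\infty\le C(2R)^n$, and so $|c_{jk}(b)|\le Ce^{-c\sqrt{|k|/R}}$. Restrict $S$ to $|j|\le J$, symmetrize it under $k\mapsto-k$, and add all modes with $|j|\le J$ and $|k|\le RL^4$. The resulting set $S'$ has cost at most $L^C\operatorname{cost}S$. The real trigonometric polynomials

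$$q_j(t)=\sum_{k:\,(j,k)\in S'}c_{jk}(r)e^{2\pi ikt/\ell_j}$$

then satisfy

$$\sum_{|j|\le J}\frac1{\phi(t_j)}\int_{I_j}|q_j-\chi_jr|^2\le C\varepsilon.\tag{11}$$

*Step 2: Dials.* An *$(n,a)$-dial* is the expectation, as a function of time, of a real observable bounded by $a$ in an $n$-state Markov chain without killing. We call $n$ its size and $a$ its amplitude. Mixing two chains realizes the sum of their dials, with sizes and amplitudes adding. Running two chains independently realizes the product, with sizes and amplitudes multiplying.

Fix $j$ and put $\gamma=1/t_j$. We realize oscillations by rings, as is standard [19]. On $\mathbb Z/n\mathbb Z$ with $n\ge3$, start at zero and jump forward at rate $\omega/\sin(2\pi/n)$. The expectation of $e^{2\pi ix/n}$ is

$$\exp\big(i\omega t-\omega t\tan(\pi/n)\big).$$

Take $n=3+\lceil C\omega/\gamma\rceil$, and add jumps to a uniformly chosen state at rate $\gamma-\omega\tan(\pi/n)\ge0$. This realizes $e^{-\gamma t}\operatorname{Re}(ze^{i\omega t})$ as an $(n,|z|)$-dial for every complex $z$. For $\omega=2\pi|k|/\ell_j$ we have $n\le CL(1+|k|)$. Thus $e^{-\gamma t}q_j$ is a dial of size at most $L^C\operatorname{cost}S$ and amplitude $2L^{-2}\phi(t_j)$.

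We next cut off the periodic copies of $q_j$. Let $I_j'$ be the interval whose endpoints lie midway between those of $I_j$ and those of $[t_{j-1},t_{j+1}]$. Put

$$\nu=L^3/\ell_j,\qquad V_j(t)=\sum_{m/\nu\in I_j'}\Pi_m(\nu t).$$

Poisson tail bounds show that $V_j=1$ on the support of $\chi_j$ and $V_j=0$ outside $I_j$, up to $O(e^{-cL^2})$. Moreover,

$$e^{\gamma t}V_j(t)=\sum_{m/\nu\in I_j'}(1-\gamma/\nu)^{-m}\,\Pi_m\big((\nu-\gamma)t\big).$$

Here $m\le4\nu/\gamma\le CL^4$, so the weights are bounded. A stopped Poisson counter therefore realizes each of $V_j$ and $e^{\gamma t}V_j$ as a $(CL^4,C)$-dial.

It follows that $y_j=V_jq_j$ is a dial of size at most $L^C\operatorname{cost}S$ and amplitude $CL^{-2}\phi(t_j)$.

*Step 3: Assembly.* Let $\mathcal N_m$ be the set of indices $|j|\le J$ for which $I_j$ is within distance one of $m/R$. Define

$$F(t)=\sum_{m\le R(t_J+1)}\Pi_m(Rt)\Big[\phi(m/R)+\sum_{j\in\mathcal N_m}y_j(t)\Big]+\varepsilon e^{-\lambda_+t}.\tag{12}$$

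The inner sum has amplitude at most $CL^{-1}\phi(m/R)\le\phi(m/R)/2$. Each bracket is therefore the expectation of a positive observable. It also follows that $F\ge c\phi$ on $[0,t_J]$, and that $F\le Ce^{-\lambda_-t/2}$ everywhere.

On $[0,t_J]$, the probability that $|Y_t-t|>1$ is negligible. Up to a negligible error, we have there

$$F-\phi=\sum_{|j|\le J}y_j-r+\varepsilon e^{-\lambda_+t}.$$

Now $\sum_{|j|\le J}\chi_j=1$ on $[t_{-J},t_J]$, and $\phi\ge\varepsilon^C$ on $[0,t_J]$. Estimate (11), bounded overlap, and the choice of $J$ give

$$\int_0^{t_J}\frac{(F-\phi)^2}{F}\le C\varepsilon.$$

Put $f=F/\int F$. Using $\log x\le x-1$,

$$\begin{aligned}D_{\rm KL}(\phi\Vert f)&\le\int\Big(\phi\log\frac\phi F-\phi+F\Big)\\&\le\int_0^{t_J}\frac{(F-\phi)^2}F+C\int_{t_J}^\infty(L+t)e^{-\lambda_-t/2}\,dt\le C\varepsilon .\end{aligned}$$

*Step 4: Conversion to a timer.* The factor $\Pi_m(Rt)$ is the probability of occupying the last state in a transient line of $m+1$ states. So (12) has the form $F(t)=\alpha e^{tQ}o$, with $\alpha,o\ge0$, $e^{tQ}\to0$, and at most $L^C\operatorname{cost}S$ states.

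Adding a sufficiently small constant to $o$ makes it strictly positive and raises the divergence by at most $\varepsilon$. Let $G=\operatorname{diag}((-Q)^{-1}o)$. The Doob transform $G^{-1}QG$, with initial law $\alpha G/\int F$, is a proper timer with density $F/\int F$. ∎

The two propositions determine the classical memory cost.

**Theorem 2.** *For every regular unifilar hidden semi-Markov process there is a constant $C$ such that, for all sufficiently small $\varepsilon$,*

$$N(C\varepsilon)\le\mathcal K(\varepsilon)\log^C(1/\varepsilon)\qquad\text{and}\qquad\mathcal K(C\varepsilon)\le N(\varepsilon)\log^C(1/\varepsilon).$$

**Proof.** For the first inequality, apply Proposition 3 to each $\phi_g$ and then use Proposition 1(b). For the second, apply Proposition 1(a) and then Proposition 2. ∎

## V. Quantum Architecture

A Markov chain pays for a mode in proportion to its index. A quantum system can produce any single frequency with two levels. It can also reuse levels, since its frequencies are energy differences.

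**Proposition 4.** *Let $S$ capture a regular $\phi$ to within $\varepsilon$, and let $k_0\ge1$. There is a proper quantum timer $f$ with $D_{\rm KL}(\phi\Vert f)\le C\varepsilon$ and size at most*

$$L^C\Big(\sqrt{k_0}+\#\{(j,k)\in S:|k|>k_0\}\Big).$$

**Proof.** Define a quantum $(n,a)$-dial using a trace-preserving Lindblad evolution on $\mathbb C^n$ and a Hermitian observable of norm at most $a$. Classical dials are quantum dials, and the rules for sums and products are unchanged.

A precessing two-level system realizes $\operatorname{Re}(ze^{i\omega t})$ as a $(2,|z|)$-dial.

For a block of modes we use an elementary difference basis [20]. On $\mathbb C^n\oplus\mathbb C^n$, give the first summand energies $pn\omega$ and the second energies $-q\omega$, where $0\le p,q<n$. Start in the uniform superposition. Given complex numbers $z_0,\dots,z_{n^2-1}$, take the observable

$$O=n\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad Y_{pq}=z_{pn+q}.$$

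Its expectation is $\operatorname{Re}\sum_{k<n^2}z_ke^{ik\omega t}$, and $\|O\|\le n\big(\sum_k|z_k|^2\big)^{1/2}$.

Return to the polynomial $q_j$ in the proof of Proposition 3. Group its modes with $1\le|k|\le k_0$ into the blocks of (10), and realize block $i$ as above with $n=2^i$. These blocks have total size $O(\sqrt{k_0})$. Give each remaining mode its own two-level system.

By (10), this realizes $q_j$ with amplitude $CL^{-2}\phi(t_j)$. So $y_j=V_jq_j$ is a quantum dial of the size claimed in the proposition, with the same amplitude bound as before. Step 3 of that proof is unchanged.

We obtain $F(t)=\operatorname{tr}(Oe^{t\mathcal L}\rho)$, now with $O,\rho\ge0$ and $e^{t\mathcal L}\to0$. As before, we may take $O$ positive definite. Apply the quantum Doob transform [21]:

$$G=\int_0^\infty e^{t\mathcal L^*}O\,dt,\qquad\widetilde{\mathcal L}(\,\cdot\,)=G^{1/2}\mathcal L(G^{-1/2}\,\cdot\,G^{-1/2})G^{1/2}.$$

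The semigroup of $\widetilde{\mathcal L}$ is completely positive, and $\widetilde{\mathcal L}^*I=-G^{-1/2}OG^{-1/2}\le0$. Started from $G^{1/2}\rho G^{1/2}/\int F$, it is a proper timer with density $F/\int F$. ∎

The frequency budget leaves room for only a few high modes, and the low modes can share levels. This gives a saving for every regular process.

**Theorem 3.** *For every regular unifilar hidden semi-Markov process there is a constant $C$ such that, for all sufficiently small $\varepsilon$,*

$$d(C\varepsilon)\le N(\varepsilon)^{1/3}\log^C(1/\varepsilon).$$

**Proof.** Let $N=N(\varepsilon)$. By Propositions 1(a) and 2, each $\phi_g$ is captured to within $C\varepsilon$ by a set of cost at most $L^CN$. Such a set has at most $L^CN/k_0$ modes with $|k|>k_0$. Take $k_0=N^{2/3}$ in Proposition 4 and apply Proposition 1(b). ∎

When the spectrum has no large gaps, both costs can be calculated. Start from any $s$-regular process with $s>1/2$, and choose one of its densities $\phi$. Replace that density by the normalization of

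$$\phi^\xi(t)=\phi(t)+\kappa\chi_2(t)\sum_{k\ge2}\xi_ka_k\cos\frac{\pi kt}2,\qquad a_k=\frac{k^{-s-1/2}}{\log^2k}.\tag{13}$$

The $\xi_k$ are independent and uniform on $[-1,1]$. Since $\sum a_k<\infty$, every sufficiently small fixed $\kappa>0$ keeps $\phi^\xi$ positive.

**Theorem 4.** *Every $s$-regular process with $s>1/2$ satisfies, for sufficiently small $\varepsilon$,*

$$N(\varepsilon)\le\varepsilon^{-1/s}L^C,\qquad d(\varepsilon)\le\varepsilon^{-1/(4s)}L^C.$$

*Almost surely, the perturbed process (13) is $s$-regular and satisfies, for all sufficiently small $\varepsilon$,*

$$N(\varepsilon)\ge\varepsilon^{-1/s}L^{-C},\qquad d(\varepsilon)\ge\varepsilon^{-1/(4s)}L^{-C}.$$

*For such a process, $d(\varepsilon)=N(\varepsilon)^{1/4+o(1)}$.*

**Proof.** By (9), the modes with $|j|\le J$ and $|k|\le k_0=\varepsilon^{-1/(2s)}$ capture an $s$-regular density to within $C\varepsilon$. Their cost is $O(Lk_0^2)$. Propositions 1, 3, and 4 give the upper bounds after rescaling $\varepsilon$.

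By the Salem–Zygmund estimate [22], almost surely the block $K\le k<2K$ of the random series has supremum norm

$$O\Big(\big(\log K\sum_{K\le k<2K}a_k^2\big)^{1/2}\Big)=O\big(K^{-s}\log^{-3/2}K\big)$$

as $K$ runs through the powers of two. Bernstein's derivative inequality then puts the series in $C^s$. The perturbation is compactly supported and preserves positivity, so the new density is $s$-regular.

Recall that $\ell_2=4$. With the other variables fixed, $c_{2k}(\phi^\xi)$ is an affine function of $\xi_k$, with slope $\kappa a_k\big(\int\chi_2^2+o(1)\big)/8$. Hence

$$\Pr\big(|c_{2k}(\phi^\xi)|\le a_k/\log^2k\big)\le C/\log^2k .$$

By Markov's inequality, the probability that this happens for more than half of the $k\in[K,2K)$ is $O(\log^{-2}K)$. These probabilities are summable over powers of two. So almost surely, for every large such $K$, at least $K/2$ modes in the block have energy at least $cK^{-2s-1}\log^{-8}K$ each. Normalization changes the energies only by a constant factor.

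A set that captures the density to within $C\varepsilon$ must therefore contain at least $K/4$ of these modes whenever $\varepsilon\le cK^{-2s}\log^{-8}K$. The largest such $K$ is at least $\varepsilon^{-1/(2s)}L^{-C}$. The set then has cardinality at least $K/4$ and cost at least $K^2/4$. Propositions 1(a) and 2 give both lower bounds. ∎

Smoothness alone does not determine either cost. For $1/2<s<1$ and small $\kappa>0$, let every dwell-time density be proportional to

$$e^{-t}+\kappa\chi_2(t)\sum_{n\ge1}2^{-ns}\cos(2^n\pi t/2).$$

Dropping the terms with $2^n>\varepsilon^{-1/(2s)}$ loses energy $O(\varepsilon)$. In each window, what remains has negligible coefficients except within $L^4$ indices of $O(L)$ frequencies. So $L^C$ modes suffice, at cost $\varepsilon^{-1/(2s)}L^C$.

On the other hand, for large $n$ the mode $(2,2^n)$ has energy at least $c4^{-ns}$. A mode with index of order $\varepsilon^{-1/(2s)}$ must therefore be kept. By Theorem 2 and Proposition 4, this process has $N(\varepsilon)=\varepsilon^{-1/(2s)+o(1)}$, while $d(\varepsilon)\le L^C$.

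## VI. Conclusion

The causal states of Ref. [3] show that predicting a typical hidden semi-Markov process requires tracking elapsed time. Theorem 2 gives the size of the smallest Markov device that generates a regular process at a prescribed accuracy. Each retained mode of index $k$ costs about $|k|$ states, and no arrangement of hidden cycles saves more than logarithmic factors. Because the lower bound covers every classical generator, Theorems 3 and 4 compare quantum models with the true classical optimum.

The results have limits. The logarithmic factors are not optimized. The generators are autonomous, and only their size is counted, with no charge for fast rates or for maintaining coherence. Theorem 1 needs no regularity, but Theorems 2–4 exclude vanishing hazard rates, such as absolute refractory periods, and they require smoothness $s>1/2$. Finally, the best exponent valid in Theorem 3 for all regular processes lies between $1/4$ and $1/3$, and we have not determined it.
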